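# Why invert the noise? A short proof of the shot-noise law for quantum linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum extreme learning machine fits a linear readout to outcome frequencies, obtained by measuring each of $n$ training states $N$ times. Lo Monaco *et al.* proved that the mean-squared error of the pseudoinverse readout is $b_N^2/N^2+V_N/(Nn)$, up to controlled corrections. Since shot noise raises the rank of the feature matrix, their proof expands a random Schur complement and tracks cancellations between its blocks. We prove the full theorem without either step. After whitening by the shot-averaged Gram matrix, the features are subgaussian uniformly in $N$, and the normal equations give the remainder as a single product. The scalar Bernstein inequality and an integrality bound then control it. A separate argument shows that the growth condition $n/\log(2+N)\to\infty$ in the original theorem can be dropped, as its authors expected.

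## I. Introduction

In many quantum learning protocols the device is never trained. States are sent through a fixed measurement, and a classical linear model is fitted to the outcome statistics [2]. Those statistics come from finitely many shots, so the prediction error depends both on the number $n$ of training states and on the number $N$ of shots per state [3, 4].

Lo Monaco, Lorenzo, Ferraro, Paternostro, Palma and Innocenti [1] determined this dependence for pseudoinverse training. Their main theorem splits the error into a deterministic shift $-b_N/N$, a centered fluctuation of variance about $V_N/(Nn)$, and a remainder of size $N^{-1/2}n^{-1}$. The theorem has since informed work on triple descent [5] and on single-shot training [6]. Its difficulty lies in the uniformity in $N$: the empirical Gram matrix has eigenvalues of order $1/N$ that are produced by noise alone. The original proof, the only one known to us, removes these directions from each noise realization by a Schur complement and then expands that nonlinear function of the data.

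Classical regression theory suggests another route. Least squares with noisy features is naturally compared with the noise-averaged problem [7, 8], whose quantum version appears in Refs. [1, 3, 5]. It is also standard to make such comparisons after whitening by the averaged Gram matrix [9–11], and we use an identity from the proof of Theorem 2.1 of Kuchibhotla, Brown, Buja and Cai [9]. That identity does not by itself give the dependence on $N$ or a bound in expectation. Mourtada's bounds in expectation [11] require a small-ball condition at every scale, which discrete frequencies violate.

We show that whitening removes the singular dependence on $N$. The whitening map has norm $O(\sqrt N)$, but it is bounded on the span of the exact probability vectors. The large factor therefore acts only on the shot noise, which has size $N^{-1/2}$. What is left is a regular least-squares problem, and its analysis requires no expansion of a random inverse.

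Section II recalls the classical identity, and Sec. III defines the quantum model. Section IV states the results and compares the two proofs, and Sec. V concludes. The proof of the main theorem is in Secs. SM1 and SM2. Section SM3, which that proof does not use, removes the growth condition.

## II. Classical least squares in whitened coordinates

Let $\hat P\in\mathbb R^{m\times n}$ have random columns $\hat p_i$, and let $y\in\mathbb R^n$ be deterministic. Set

$$
\hat w=(\hat P^+)^Ty,\qquad \hat S=\frac{\hat P\hat P^T}{n},\qquad \hat\ell=\frac{\hat Py}{n},\qquad G=\mathbb E\hat S,\qquad \ell=\mathbb E\hat\ell .
$$

The normal equations $\hat S\hat w=\hat\ell$ hold whatever the rank of $\hat P$, because $\hat P\hat P^T(\hat P^+)^T=\hat P$.

Suppose that $G$ is positive definite, and let $\beta=G^{-1}\ell$ be the solution of the averaged problem. Define the whitened features, the residuals, and two sample means:

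$$
\hat z_i=G^{-1/2}\hat p_i,\qquad \hat e_i=y_i-\beta^T\hat p_i,\qquad
\hat H=\frac1n\sum_i\hat z_i\hat z_i^T,\qquad \hat g=\frac1n\sum_i\hat z_i\hat e_i .
$$

Then $\hat H=G^{-1/2}\hat SG^{-1/2}$ and $\hat g=G^{-1/2}(\hat\ell-\hat S\beta)$, so $\mathbb E\hat H=I$ and $\mathbb E\hat g=0$. In terms of $\hat\theta=G^{1/2}(\hat w-\beta)$, the normal equations read $\hat H\hat\theta=\hat g$, that is,

$$
\hat\theta=\hat g+(I-\hat H)\hat\theta . \tag{1}
$$

This is the identity used in Ref. [9]. It holds for every realization, including singular ones.

## III. The finite-shot quantum model

*Features and targets —* Fix a POVM $(\mu_a)_{a=1}^m$ on $\mathbb C^d$, an observable $\mathcal O$, training states $\rho_1,\dots,\rho_n$, and a test state $\sigma$. Our $m$ and $n$ are the $n_{\rm out}$ and $n_{\rm tr}$ of Ref. [1]. Let $p_i$ and $p_\sigma$ be the outcome distributions of $\rho_i$ and $\sigma$, and let $P$ have columns $p_i$.

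We assume $\operatorname{rank}P=d^2<m\le n$. Then $p_\sigma\in\operatorname{im}P$, and there is a unique $w\in\operatorname{im}P$ with $\mathcal O=\sum_aw_a\mu_a$. The labels are exact: $y_i=\operatorname{tr}(\mathcal O\rho_i)=w^Tp_i$.

The count vectors $N\hat p_i\sim\operatorname{Mult}(N,p_i)$ are independent, and they are the only source of randomness. Write

$$
\hat p_i=p_i+\frac{\hat\xi_i}{\sqrt N},\qquad
\Sigma_i=\mathbb E\hat\xi_i\hat\xi_i^T=\operatorname{diag}(p_i)-p_ip_i^T,\qquad
\bar\Sigma=\frac1n\sum_i\Sigma_i,\qquad S=\frac{PP^T}{n}.
$$

Thus $G=S+\bar\Sigma/N$ and $\ell=Sw$. The prediction error with exact test probabilities is

$$
\Delta\hat o=y^T(\hat P^+-P^+)p_\sigma=p_\sigma^T(\hat w-w).
$$

*Conditioning —* Let the columns of $U_1$ and $U_2$ be orthonormal bases of $\operatorname{im}P$ and its orthogonal complement, and write $A_{jk}=U_j^TAU_k$. The standing assumption of Ref. [1] is that, for some $\kappa>0$ independent of $N$ and $n$,

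$$
S_{11}\succeq\kappa I,\qquad \bar\Sigma_{22}\succeq\kappa I. \tag{2}
$$

Norms are Euclidean or operator norms. The positive constants $C$ and $c$ may change from line to line. They, and the constants in $O(\cdot)$, depend only on $m$, $\kappa$ and $\|w\|$.

*Coefficients —* With the deterministic matrix $T=U_1-U_2\bar\Sigma_{22}^{-1}\bar\Sigma_{21}$, the effective quantities of Ref. [1] are

$$
\bar\Sigma_{\rm eff}=T^T\bar\Sigma T,\qquad S_{\rm eff}=S_{11}+\frac{\bar\Sigma_{\rm eff}}N,\qquad w_{\rm eff}=TU_1^Tw .
$$

Setting $q_i=p_i^TU_1S_{\rm eff}^{-1}U_1^Tp_\sigma$, the bias and variance coefficients are

$$
b_N=w^TU_1\bar\Sigma_{\rm eff}S_{\rm eff}^{-1}U_1^Tp_\sigma,\qquad
V_N=\frac1n\sum_iq_i^2\,w_{\rm eff}^T\Sigma_iw_{\rm eff}.
$$

The fluctuation $\hat L$ and the remainder $\hat R$ are defined by

$$
\begin{aligned}
\hat L&=\Big[(\hat\ell-\ell)^TT-\ell^TU_1S_{\rm eff}^{-1}\,T^T(\hat S-G)T\Big]S_{\rm eff}^{-1}U_1^Tp_\sigma,\\
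\Delta\hat o&=-\frac{b_N}N+\hat L+\hat R .
\end{aligned}\tag{3}
$$

These are the same random variables as in Ref. [1], where $T^T(\hat\ell-\ell)$ and $T^T(\hat S-G)T$ are written $(\Delta_c\hat\ell_{\rm eff})_{\rm p}$ and $(\Delta_c\hat S_{\rm eff})_{\rm p}$.

## IV. Bias, variance, and dependence on the resources

The first two theorems restate the main result of Ref. [1] (Sec. SM4, Theorems 3 and 4), together with its high-probability remainder bound (Theorem 5 there).

**Theorem 1** (Bounds at any shot count [1]). *Assume (2). For every $N\ge1$ and $n\ge m$, the coefficients $b_N$ and $V_N$ are $O(1)$, and the following hold.*

*(a) $\mathbb E\hat L=0$ and $\mathbb E\hat L^2=V_N/(Nn)+O(N^{-2}n^{-1})$.*

*(b) If $0<\delta<1$ and $n\ge C\log(2/\delta)$, then $|\hat R|\le C\log(2/\delta)/(\sqrt N\,n)$ with probability at least $1-\delta$.*

*(c) The remainder satisfies*

$$
\mathbb E\hat R^2\le\mathcal R\equiv\frac{C}{Nn^2}+CN^{2m}e^{-cn}.
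$$

*(d) The mean, variance and mean-squared error satisfy*

$$
\begin{aligned}
\big|\mathbb E\Delta\hat o+b_N/N\big|&\le\sqrt{\mathcal R},\\
\big|\operatorname{Var}\Delta\hat o-\mathbb E\hat L^2\big|&\le2\sqrt{\mathcal R\,\mathbb E\hat L^2}+\mathcal R,\\
\big|\mathbb E[\Delta\hat o^2]-b_N^2/N^2-\mathbb E\hat L^2\big|&\le2\Big(|b_N|/N+\sqrt{\mathbb E\hat L^2}\Big)\sqrt{\mathcal R}+\mathcal R .
\end{aligned}
$$

**Theorem 2** (Two-term law [1]). *Assume (2) and let $n/\log(2+N)\to\infty$. Then $\mathcal R=O(N^{-1}n^{-2})$ and*

$$
\mathbb E[\Delta\hat o^2]=\frac{b_N^2}{N^2}+\frac{V_N}{Nn}
+O\!\left(\frac1{N^2n}+\frac1{N^{3/2}n}+\frac1{Nn^{3/2}}+\frac1{Nn^2}\right). \tag{4}
$$

*If also $N\to\infty$, the error term is $o(1/(Nn))$. When $|b_N|$ and $V_N$ stay away from zero, the two leading terms cross at $n\asymp NV_N/b_N^2$.*

In Ref. [1] the bound in (c) reads $K_{\rm good}m^2/(Nn^2)+16K_{\rm bad}\,n(Nm)^{2m}e^{-u_0n+m}$. It follows from ours with $K_{\rm good}=K_{\rm bad}=C$ and $u_0=\min(c,1)$. The constants there also depend on the dimensions and on $\kappa$, so nothing is lost by absorbing powers of $m$.

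*Comparison of the proofs —* The original argument inverts two random matrices, the noise block of $\hat S$ and its Schur complement. It expands the remainder into four terms, uses two cancellations to obtain the correct power of $N$, and controls seven norms through three concentration lemmas based on nets. Here the remainder is the single product

$$
\hat R=p_\sigma^TG^{-1/2}(I-\hat H)\hat\theta ,
$$

and its factor $N^{-1/2}$ is just the size of the residuals $\hat e_i$. One entrywise application of Bernstein's inequality bounds $I-\hat H$ and $\hat g$ together. The only Schur complement that occurs is the deterministic one in the statement.

We keep two observations of Ref. [1] and prove both below. The third moments of $\hat\xi_i$ are $O(N^{-1/2})$, and the integrality of the counts bounds $\|\hat P^+\|$ on exceptional realizations.

*Arbitrarily many shots —* The authors of Ref. [1] expected the growth condition in Theorem 2 to be unnecessary. The whitened coordinates allow us to confirm this.

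**Theorem 3** (No growth condition). *Assume (2). There is an $n_0$, independent of $N$, such that $\mathbb E\hat R^2\le C/(Nn^2)$ for all $n\ge n_0$ and $N\ge1$. Theorem 1(d) then holds with $\mathcal R=C/(Nn^2)$, and (4) holds uniformly in $N$.*

## V. Conclusions and perspectives

Shot noise makes $\hat P^+$ diverge as $N\to\infty$. With exact labels and exact test probabilities, one deterministic change of coordinates absorbs this divergence, and the error law follows from the normal equations. The law holds for every shot count once the training set exceeds a fixed size.

As in Ref. [1], our constants depend on the dimensions. We have not treated the regime in which $m$ grows with $n$ [5], nor noisy labels, which Ref. [1] analyzes separately in a Gaussian model.

# Supplemental Materials

## SM1. Preliminaries

*Multinomial noise —* Let $\hat x_{ij}$ be the coordinate vector of the outcome of shot $j$ on state $i$. Then $\hat\xi_i=N^{-1/2}\sum_{j=1}^N(\hat x_{ij}-p_i)$. Independence and centering give

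$$
\mathbb E\,\hat\xi_i^{\otimes3}=N^{-1/2}\,\mathbb E(\hat x_{i1}-p_i)^{\otimes3}=O(N^{-1/2}). \tag{S1}
$$

Hoeffding's inequality for a binomial variable [12] states that each coordinate obeys $\mathbb P(|\hat\xi_{i,a}|>t)\le2e^{-2t^2}$. Hence

$$
\mathbb P(\|\hat\xi_i\|^2>t)\le2m\,e^{-2t/m}, \tag{S2}
$$

and every moment of $\|\hat\xi_i\|$ is bounded uniformly in $N$.

*Bernstein's inequality —* We use the following form [13, Proposition 2.7.1 and Corollary 2.8.3]. Let $X_1,\dots,X_n$ be independent centered real variables with $\mathbb P(|X_i|>t)\le Ae^{-t/A}$ for all $t\ge0$. Then there is $c_A>0$, depending only on $A$, such that

$$
\mathbb P\Big(\Big|\frac1n\sum_iX_i\Big|>t\Big)\le2e^{-c_An\min(t,t^2)}\qquad(t\ge0). \tag{S3}
$$

## SM2. Proof of Theorems 1 and 2

We first solve the averaged problem and identify the three terms of (3). We then compute the variance of $\hat L$ and bound $\hat R$.

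### SM2.1. The averaged problem and the exact decomposition

**Lemma 1** (Averaged Gram matrix). *The matrix $G$ is positive definite and $\|G^{-1}\|\le CN$. For $u\in\operatorname{im}P$, we have $G^{-1}u=TS_{\rm eff}^{-1}U_1^Tu$ and $\|G^{-1}u\|\le C\|u\|$.*

*Proof.* We have $SU_2=0$ and $U_2^T\bar\Sigma T=0$. The invertible matrix $(T,U_2)$ therefore satisfies $(T,U_2)^TG\,(T,U_2)=\operatorname{diag}(S_{\rm eff},\bar\Sigma_{22}/N)$. Both blocks are positive definite by (2), since $S_{\rm eff}\succeq S_{11}$. Thus

$$
G^{-1}=TS_{\rm eff}^{-1}T^T+N\,U_2\bar\Sigma_{22}^{-1}U_2^T .
$$

The two inverses on the right have norm at most $1/\kappa$, and $\|T\|\le1+1/\kappa$ because $\|\bar\Sigma\|\le\operatorname{tr}\bar\Sigma\le1$. For $u\in\operatorname{im}P$ we have $U_2^Tu=0$ and $T^Tu=U_1^Tu$. ∎

Apply the lemma to $p_\sigma$ and to $\ell=Sw$, noting that $U_1^T\ell=(S_{\rm eff}-\bar\Sigma_{\rm eff}/N)U_1^Tw$. This gives

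$$
\begin{aligned}
\alpha&\equiv G^{-1}p_\sigma=TS_{\rm eff}^{-1}U_1^Tp_\sigma,\\
\beta&=TS_{\rm eff}^{-1}U_1^T\ell=w_{\rm eff}-\frac1N\,TS_{\rm eff}^{-1}\bar\Sigma_{\rm eff}U_1^Tw .
\end{aligned}\tag{S4}
$$

All the matrices here are bounded. Hence $\alpha$, $\beta$, $q_i=\alpha^Tp_i$, $b_N$ and $V_N$ are $O(1)$, and $\beta=w_{\rm eff}+O(1/N)$. Since $u^Tw_{\rm eff}=u^Tw$ for $u\in\operatorname{im}P$, we also obtain

$$
p_\sigma^T(\beta-w)=-\frac{b_N}N,\qquad
\hat e_i=r_i-\frac{\beta^T\hat\xi_i}{\sqrt N},\qquad
r_i\equiv(w_{\rm eff}-\beta)^Tp_i=O(1/N). \tag{S5}
$$

By (S4) and $G\beta=\ell$, the definition of $\hat L$ becomes

$$
\hat L=(\hat\ell-\ell)^T\alpha-\beta^T(\hat S-G)\alpha=\alpha^T(\hat\ell-\hat S\beta)=p_\sigma^TG^{-1/2}\hat g . \tag{S6}
$$

By (S5), $\Delta\hat o=-b_N/N+p_\sigma^TG^{-1/2}\hat\theta$. Comparing with (3) and using (1), we conclude that

$$
\hat R=p_\sigma^TG^{-1/2}(I-\hat H)\hat\theta,\qquad \|G^{-1/2}p_\sigma\|^2=p_\sigma^T\alpha\le C. \tag{S7}
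$$

### SM2.2. Variance of the centered term

Equation (S6) gives $\mathbb E\hat L=0$ and $\hat L=n^{-1}\sum_i(\alpha^T\hat p_i)\hat e_i$, with independent summands. By (S5),

$$
(\alpha^T\hat p_i)\hat e_i=q_ir_i-\frac{(q_i\beta-r_i\alpha)^T\hat\xi_i}{\sqrt N}-\frac{(\alpha^T\hat\xi_i)(\beta^T\hat\xi_i)}N .
$$

The first term is deterministic. Since $q_i\beta-r_i\alpha=q_iw_{\rm eff}+O(1/N)$, the second has variance $q_i^2w_{\rm eff}^T\Sigma_iw_{\rm eff}/N+O(N^{-2})$. The third has variance $O(N^{-2})$ by (S2), and its covariance with the second is $O(N^{-2})$ by (S1). Summing over $i$ and dividing by $n^2$ proves Theorem 1(a).

### SM2.3. Control of the remainder

**Lemma 2** (Concentration after whitening). *Let $\hat\varepsilon=\max\{\|I-\hat H\|,\sqrt N\|\hat g\|\}$. For all $t\ge0$ and $k\ge1$,*

$$
\mathbb P(\hat\varepsilon>t)\le Ce^{-cn\min(t,t^2)},\qquad \mathbb E\hat\varepsilon^k\le C_kn^{-k/2}.
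$$

*Proof.* Lemma 1 gives $\|G^{-1/2}p_i\|\le C$ and $\|G^{-1/2}\|\le C\sqrt N$. Together with (S5), these imply

$$
\|\hat z_i\|+\sqrt N\,|\hat e_i|\le C(1+\|\hat\xi_i\|). \tag{S8}
$$

Each entry of $\hat z_i\hat z_i^T$ and of $\sqrt N\hat z_i\hat e_i$ is therefore bounded in absolute value by $C(1+\|\hat\xi_i\|^2)$, and the same holds after subtracting its mean. By (S2), the centered entries satisfy the hypothesis of (S3) with a constant $A$. Their averages over $i$ are the entries of $\hat H-I$ and $\sqrt N\hat g$. A union bound over these $m^2+m$ entries proves the tail bound, and integrating it against $kt^{k-1}dt$ proves the moment bound. ∎

If $\hat\varepsilon\le1/2$, then (1) gives $\|\hat\theta\|\le\|\hat g\|+\|\hat\theta\|/2$, so $\|\hat\theta\|\le2\hat\varepsilon/\sqrt N$. By (S7),

$$
|\hat R|\le\frac{C\hat\varepsilon^2}{\sqrt N}\qquad\text{whenever }\hat\varepsilon\le\tfrac12 . \tag{S9}
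$$

Take $t^2=C'\log(2/\delta)/n$ in Lemma 2, with $C'$ a large constant. For $n\ge4C'\log(2/\delta)$ we have $t\le1/2$ and $\mathbb P(\hat\varepsilon>t)\le\delta$. This proves Theorem 1(b).

On the remaining realizations, a crude bound suffices.

**Lemma 3** (Integer counts). *For every realization, $\hat R^2\le C(nN^2)^m$.*

*Proof.* The matrix $N^2\hat P\hat P^T$ is nonzero and positive semidefinite, has integer entries, and has trace at most $nN^2$. The product of its nonzero eigenvalues is, up to sign, a coefficient of its characteristic polynomial, so it is a positive integer. Each nonzero eigenvalue is therefore at least $(nN^2)^{-(m-1)}$.

It follows that $\|\hat P^+\|^2\le N^2(nN^2)^{m-1}$. Since $\|y\|^2\le n\|w\|^2$, we get $\|\hat w\|^2\le C(nN^2)^m$. Finally, $|\Delta\hat o|\le\|\hat w\|+\|w\|$ and $|b_N|\le C$, while $|\hat L|\le C$ by (S6), because $\|\hat S\|\le1$ and $\|\hat\ell\|\le\|w\|$. ∎

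### SM2.4. Mean, variance, and mean-squared error

By (S9) and Lemmas 2 and 3,

$$
\mathbb E\hat R^2\le\frac CN\,\mathbb E\hat\varepsilon^4+C(nN^2)^m\,\mathbb P(\hat\varepsilon>\tfrac12)
\le\frac C{Nn^2}+Cn^mN^{2m}e^{-cn}.
$$

Halving $c$ absorbs the factor $n^m$ and proves Theorem 1(c). Since $\mathbb E\hat L=0$, equation (3) gives

$$
\begin{aligned}
\mathbb E\Delta\hat o+b_N/N&=\mathbb E\hat R,\\
\operatorname{Var}\Delta\hat o-\mathbb E\hat L^2&=2\,\mathbb E[\hat L\hat R]+\operatorname{Var}\hat R,\\
\mathbb E[\Delta\hat o^2]-b_N^2/N^2-\mathbb E\hat L^2&=2\,\mathbb E[(\hat L-b_N/N)\hat R]+\mathbb E\hat R^2 .
\end{aligned}
$$

The Cauchy–Schwarz inequality now proves (d) and completes Theorem 1.

If $n/\log(2+N)\to\infty$, then eventually $N^{2m}e^{-cn}\le1/(Nn^2)$, so $\mathcal R=O(N^{-1}n^{-2})$. Substituting this and (a) into the last line of (d) gives (4). The error term in (4) is $(Nn)^{-1}O(N^{-1/2}+n^{-1/2})$, and equating the two leading terms gives the crossover. This proves Theorem 2. ∎

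## SM3. Removing the growth condition

The factor $N^{2m}$ arose because Lemma 3 was applied on the whole event $\hat\varepsilon>1/2$. We now apply it only when $\hat\lambda\equiv\lambda_{\min}(\hat H)$ is at most $1/N$. To bound the probability of that event we combine a small-ball estimate with a net, as is standard for rectangular random matrices [14]. Inverse moments of $\hat\lambda$ play a similar role in Ref. [11].

*Two further tools —* The Berry–Esseen theorem [15, Sec. XVI.5] concerns independent, identically distributed, centered variables $Y_j$ of variance $\tau^2>0$. It states that the distribution function of $N^{-1/2}\sum_{j\le N}Y_j$ differs from that of $\mathcal N(0,\tau^2)$ by at most $3\,\mathbb E|Y_1|^3/(\tau^3\sqrt N)$. We also use that, for $0<\eta\le1$, the unit sphere of $\mathbb R^m$ has an $\eta$-net with at most $(3/\eta)^m$ points [13, Corollary 4.2.13].

**Lemma 4** (Small eigenvalues). *For every integer $K\ge1$ there are constants $n_K$ and $C_K$, independent of $N$, such that*

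$$
\mathbb P(\hat\lambda\le t)\le C_K(nt)^K\qquad\text{for all }n\ge n_K\text{ and }t\ge1/N .
$$

*Proof.* Put $s=\sqrt{nt}\ge N^{-1/2}$. By taking $C_K\ge64^K$, we may assume $s\le1/8$.

Fix a unit vector $v$. The numbers $\mathbb E(v^T\hat z_i)^2$ have average $1$ and are at most $C$ by (S8). Hence at least $cn$ of them are at least $1/2$. For such an index $i$, write

$$
v^T\hat z_i=\nu+\frac1{\sqrt N}\sum_{j=1}^NY_j,\qquad \nu=v^TG^{-1/2}p_i,\qquad Y_j=\frac{v^TG^{-1/2}(\hat x_{ij}-p_i)}{\sqrt N}.
$$

Lemma 1 gives $|Y_j|\le C$. With $\tau^2=\mathbb EY_1^2$, we thus have $\mathbb E|Y_1|^3\le C\tau^2$ and $\nu^2+\tau^2\ge1/2$.

If $\tau\ge s^{1/3}$, the Berry–Esseen theorem gives $\mathbb P(|v^T\hat z_i|\le2s)\le C(s+N^{-1/2})/\tau\le Cs^{2/3}$. If $\tau<s^{1/3}\le1/2$, then $|\nu|\ge1/2$, and Chebyshev's inequality bounds the same probability by $16\tau^2\le16s^{2/3}$. Also, $\mathbb P(\|\hat z_i\|>1/s)\le Cs^2$ by (S8). For at least $cn$ indices, the event

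$$
\mathcal A_i(v)=\{|v^T\hat z_i|\le2s\}\cup\{\|\hat z_i\|>1/s\}
$$

therefore has probability at most $Cs^{2/3}$. These events are independent for fixed $v$.

Fix an $s^2$-net of the unit sphere. If $\hat\lambda\le t$, some unit vector $u$ has $\sum_i(u^T\hat z_i)^2\le s^2$. For a net point $v$ within distance $s^2$ of $u$, every event $\mathcal A_i(v)$ then occurs. Once $cn\ge3(K+m)$, we can use $3(K+m)$ of the above indices for each net point, and a union bound gives

$$
\mathbb P(\hat\lambda\le t)\le(3/s^2)^m\,(Cs^{2/3})^{3(K+m)}\le C_Ks^{2K}.\qquad∎
$$

*Proof of Theorem 3.* Take $K=4m+2>8$ and $n\ge n_0\equiv n_K$. By Lemma 4,

$$
\mathbb E\big[\hat\lambda^{-8};\ \hat\lambda>1/N\big]\le1+8\int_{1/N}^1t^{-9}\,\mathbb P(\hat\lambda\le t)\,dt\le Cn^K .
$$

When $\hat\lambda>0$, the equation $\hat H\hat\theta=\hat g$ and (S7) give $|\hat R|\le C\hat\varepsilon^2/(\hat\lambda\sqrt N)$. Use this bound when $\hat\lambda>1/N$, and Lemma 3 otherwise. The Cauchy–Schwarz inequality and Lemmas 2 and 4 then yield

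$$
\mathbb E\hat R^4\le\frac C{N^2}\big(n^K\,\mathbb E\hat\varepsilon^{16}\big)^{1/2}+C(nN^2)^{2m}\Big(\frac nN\Big)^K\le\frac{Cn^{6m+2}}{N^2}.
$$

Combining this with (S9), we obtain

$$
\mathbb E\hat R^2\le\frac CN\,\mathbb E\hat\varepsilon^4+\big(\mathbb E\hat R^4\big)^{1/2}\,\mathbb P(\hat\varepsilon>\tfrac12)^{1/2}
\le\frac C{Nn^2}+\frac{Cn^{3m+1}e^{-cn}}N\le\frac C{Nn^2}.
$$

The remaining claims follow from the identities in Sec. SM2.4. ∎
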